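# The Greedy Ratio for Every $k$ in One Pass over a Random-Order Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ representative items from a large dataset is commonly modelled as maximizing a monotone submodular function. With repeated access to the data, Greedy attains the ratio $1-(1-1/k)^k$. For one pass over a randomly ordered stream, Norouzi-Fard et al. (2018) obtained a ratio slightly above $1/2$, and later work reached $1-1/e-\varepsilon$ for large $k$. Must a single pass lose anything against Greedy? We show that it need not, for any $k$. For every fixed $\varepsilon>0$ we give an algorithm with expected ratio $1-(1-1/k)^k-\varepsilon e^{-\Omega(k)}$ that uses $O(k)$ memory and $O(1)$ function evaluations per element. In particular, a ratio strictly above $1-1/e$ is attainable for every $k$. Together with a known obstruction, this determines the optimal ratio for each $k$.

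## 1. Introduction

Many summarization tasks ask for at most $k$ out of $n$ items that maximize a monotone submodular function. The benchmark is Greedy (Nemhauser et al., 1978), whose ratio is
$$g_k=1-(1-1/k)^k .$$
Thus $g_2=3/4$ and $g_3=19/27$, and $g_k$ decreases to $1-1/e$. Greedy reads the data $k$ times, whereas a streaming algorithm reads it once and keeps little of it. In adversarial order, the best ratio for a streaming algorithm tends to $1/2$ as $k$ grows (Badanidiyuru et al., 2014; Feldman et al., 2020).

Norouzi-Fard et al. (2018) showed with their algorithm Salsa that random order helps. Two later papers improved the ratio considerably. Their guarantees stay below $1-1/e$, and approach it only when both $k$ and the memory per solution element grow.

| | Expected ratio | Memory | Evaluations per element |
|---|---|---|---|
| Norouzi-Fard et al. (2018) | $1/2+\Omega(1)$ | $O(k\log k)$ | $O(\log k)$ |
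| Agrawal et al. (2019) | $1-1/e-\varepsilon-O(1/k)$ | $2^{\mathrm{poly}(1/\varepsilon)}k$ | $O_\varepsilon(1+k^2/n)$, amortized |
| Liu et al. (2021) | $1-1/e-O(\varepsilon+\varepsilon^{-1}\sqrt{\log k/k})$ | $O(k/\varepsilon)$ | $O(\varepsilon^{-1}\sqrt{k\log k})$ |
| This paper | $g_k-\varepsilon e^{-\Omega(k)}$ | $O(k)+O_\varepsilon(1)$ | $O_\varepsilon(1)$ |

How far can the ratio be raised? The hardness argument of Liu et al. (2021) gives the following limit. We include its short proof in Appendix B and claim no novelty for it.

**Proposition 1.1.** *Suppose a single-pass algorithm stores at most $s$ elements, and queries and outputs only sets made of stored elements and the arriving one. Then its expected ratio in random order is at most $g_k+sk^2/n$.*

Our main result meets this limit for every $k$.

**Theorem 1.2 (Main Theorem).** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$ there is a single-pass algorithm that, for every $k\ge1$ and every randomly ordered stream, returns a set $S$ with $|S|\le k$ and*
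$$\mathbb E f(S)\ \ge\ \bigl(1-(1-1/k)^k-\varepsilon e^{-ck}\bigr)\,\mathrm{OPT}.$$
*It uses $O(k)$ memory and $O(1)$ evaluations per element, all on sets of size at most $k$. The hidden constants depend only on $\varepsilon$, and they are absolute for $k\ge k_0(\varepsilon)=O(\log(2/\varepsilon))$.*

In the model of Proposition 1.1, the supremum of the ratios attainable with memory independent of $n$ is therefore exactly $g_k$. Since $(1-1/k)^k\le e^{-1-1/(2k)}\le 1/e-1/(8k)$, fixing a small $\varepsilon$ gives a statement without parameters.

**Corollary 1.3.** *For every $k$, one random-order pass achieves expected ratio at least $1-1/e+1/(10k)$, with $O(k)$ memory and $O(1)$ evaluations per element. The hidden constants are absolute.*

This improves the ratio, the memory and the number of evaluations in the main theorem of Norouzi-Fard et al. Our constants are very large, especially for small $k$, and we make no claim about practical performance.

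**Related work.** In adversarial order with queries to feasible sets, the optimal ratio for fixed $k$ is $k/(2k-1)$ (Norouzi-Fard et al., 2018; Huang et al., 2020). For random order and a general matroid, Buchbinder et al. (2026) obtain about $0.555$ in one pass. Hajiaghayi et al. (2026) settle matroid and knapsack constraints for monotone functions in adversarial order.

We use several earlier ideas.

- The split into dense and non-dense optima, and thresholds that fall along the stream, come from Salsa.
- Random windows, enumeration over stored elements, and the principle behind Lemma 2.1 come from Agrawal et al. (2019) and Liu et al. (2021).
- Keeping the elements that beat a greedy solution of a sample goes back to Kumar et al. (2015). It was used in random-order streams by Nematollahi et al. (2025) and Buchbinder et al. (2026).
- Evaluating a solution at density $t$ while swapping at rate $1/t$ is due to Ganz Rozenman et al. (2026). Buchbinder et al. (2026) adapted it to streams.
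- Our feedback threshold is a form of dual pricing for online packing (see Agrawal and Devanur, 2015), and our estimate of OPT is a variant of Kuhnle (2021).

The main new ingredients are the potential functions (3) and (6), which keep the exact dependence on $k$.

## 2. Preliminaries

Let $V$ be a ground set of $n\ge k$ elements. Let $f:2^V\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$, given by a value oracle. We write $f(X|Y)=f(X\cup Y)-f(Y)$ and $x^+=\max(x,0)$. Fix an optimal set $\mathcal O$ with $|\mathcal O|=k$. In the analysis we scale so that $\mathrm{OPT}=f(\mathcal O)=1$. We often use
$$\sum_{o\in\mathcal O}f(o|S)\ge 1-f(S).\tag{1}$$

As for Salsa, $n$ is known, and an element or a number takes $O(1)$ memory. Ties are broken by a fixed order on $V$.

### Random order as arrival times

The algorithm generates the order statistics of $n$ uniform points of $[0,1]$ one at a time and assigns them to the arriving elements. The resulting *times* $t_e$ are independent and uniform. A *window* is a time interval.

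In the analysis we fix the times of all elements outside a set $X$, usually $X=\mathcal O$, and reveal the other times gradually. To *watch* $e\in X$ during a set of times is to learn whether $t_e$ lies in that set. If it does, $e$ is *captured*. What is watched next may depend on earlier outcomes and on independent coins. Let $A_e$ be the measure of the times during which $e$ has been watched.

**Lemma 2.1.** *Given all outcomes so far, the times of the uncaptured elements are independent, and each is uniform on its unwatched times. In particular, when watching proceeds continuously in time, a watched element is captured at rate $h_e=1/(1-A_e)\ge1+A_e$.*

*Proof.* Fix the coins and a list of captures. These determine when each element was watched. The list occurs exactly when the captured elements arrive as listed and every other element avoids its watched times. This is a separate condition on each $t_e$. ∎

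Suppose optimal elements are watched continuously up to a constant time less than $1$, so that $h_o=O(1)$. For bounded predictable weights $a=(a_o(t))$, put
$$\mathcal C(a)=\sum_{o\text{ captured}}a_o(t_o),\qquad \Lambda(a)=\int\sum_{o\text{ watched}}h_o\,a_o\,dt .$$

**Lemma 2.2.** *We have $\mathbb E\,\mathcal C(a)=\mathbb E\Lambda(a)$ and $\mathbb E\exp\bigl(\mathcal C(a)-\Lambda(e^{a}-1)\bigr)=1$. If $|a_o|=O(1/k)$, then $\mathbb P[|\mathcal C(a)-\Lambda(a)|>\eta]\le e^{-\Omega(k)}$ for every constant $\eta>0$.*

*Proof.* The identities are the standard compensator and exponential-martingale identities for point processes of bounded intensity (Brémaud, 1981). Apply the second to $\pm\theta ka$ for a small constant $\theta$. Since $\Lambda(e^{\pm\theta ka}-1)\le\pm\theta k\Lambda(a)+O(\theta^2k)$, Markov's inequality bounds each tail by $\exp(-\theta\eta k+O(\theta^2k))$. ∎

## 3. Overview of the Algorithm

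There are three procedures. For large $k$ we run the first two in parallel and return the better set. For small $k$ we run the third. The first two take an estimate $v$ of OPT, which Appendix C supplies.

We use the constants $\eta=10^{-5}$, $\beta=10^{-7}$ and $J=30$, a sufficiently small absolute constant $\zeta>0$, and $\delta=\beta\zeta/30$. Call $\mathcal O$ *dense* if some $D\subseteq\mathcal O$ has $|D|\le\delta k$ and $f(D)\ge\beta\,\mathrm{OPT}$.

**Case: $\mathcal O$ is dense.** A threshold that keeps $|S|$ near $kt$ gives nearly $1-1/e$. The valuable elements of $D$ exceed the threshold from the start, so they are captured at rate $1/(1-t)$ instead of $1$. This gains a constant, which exceeds $g_k-(1-1/e)$ for large $k$.

> **Algorithm 1: Feedback$(v)$.** Start with $S=\emptyset$. When $e$ arrives at a time $t\le1-2\zeta$, add it if $|S|<k$ and
> $$f(e|S)\ge\tau:=v\,(|S|-kt)^+/(\zeta k)^2 .$$

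**Case: $\mathcal O$ is not dense.** A continuously falling threshold imitates Greedy until some optimal element exceeds it. From then on, that element may be captured, which pays for the inferior picks made meanwhile. A short period of faster descent saves enough time to work with a coarse estimate of OPT.

> **Algorithm 2: Descend$(v)$.** Let $L(t)=1.01$ on $[0.05,0.1]$ and $L(t)=1$ elsewhere. Let $\tau(t)=\frac vk\exp(-\int_0^tL)$. Start with $S=\emptyset$.
> 1. When $e$ arrives at a time $t\in[\eta,1-\eta]$, add it if $|S|<k-J$ and $f(e|S)\ge\tau(t)$.
> 2. Split $(1-\eta,1]$ into $J$ equal windows. From each nonempty window, add the element of largest marginal gain.

**Case: $k$ is small.** Concentration is not available here, but we can afford to prepare for every partial solution made of stored elements. A *state* is a sequence of $k$ entries together with an integer $0\le m\le k$. Each entry is an element or a blank $\bot$, which has no value. For $m\ge1$ and $t\in[0,1]$, let $Q$ be the set of the first $k-m+\mathrm{Bin}(m-1,t)$ entries. The *score* of $e$ is $y(e)=\mathbb Ef(e|Q)$.

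> **Algorithm 3: Pool$(N)$.** Split $[0,1]$ into $N$ equal windows and start with $H=\emptyset$.
> 1. In each window, consider every state with entries in $H\cup\{\bot\}$ and $m\ge1$, and every $t\in\{0,1/N,\dots,1\}$. For each, keep the $N^2+k$ elements of the window with the highest scores. Add all kept elements to $H$ when the window ends.
> 2. Return the best subset of $H$ of size at most $k$.

The first $k$ windows contain a greedy sequence. The optimal elements that beat it will almost certainly be stored, whenever they arrive. The other optimal elements can be collected only at a slower rate, which alone would give $1-1/e$. We show that inserting the first element of the former kind creates enough surplus to pay for that slower rate until the stream ends.

## 4. Conclusion

For every $k$, one pass in random order attains the ratio of Greedy up to an arbitrarily small error, and small-memory algorithms cannot do better. Two questions remain. Can the error be made zero for every $k$? Can the memory for small $k$ be made polynomial in $k$ and $1/\varepsilon$?

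## References

- S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.
- S. Agrawal, M. Shadravan, C. Stein. Submodular secretary problem with shortlists. ITCS 2019.
- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD 2014.
- P. Brémaud. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981.
- N. Buchbinder, M. Feldman, S. Liu, S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.
- M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC 2020.
- A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.
- M. Hajiaghayi, D. Mittal, M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
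- C.-C. Huang, N. Kakimura, S. Mauras, Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.
- A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS 2021.
- R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. ACM Trans. Parallel Comput., 2015.
- P. Liu, A. Rubinstein, J. Vondrák, J. Zhao. Cardinality constrained submodular maximization for random streams. NeurIPS 2021.
- A. McGregor, H. Vu. Better streaming algorithms for the maximum coverage problem. Theory Comput. Syst., 2019.
- S. Nematollahi, A. Vladu, J. Zhao. Fixed-parameter tractable submodular maximization over a matroid. arXiv:2509.01591, 2025.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.
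- A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. ICML 2018.

## A. Analysis of the Algorithm

In Sections A.1 and A.2, $k$ exceeds a sufficiently large absolute constant. There we fix the times of the non-optimal elements. An optimal element outside $S$ is watched whenever the threshold rule would accept it. The run is then determined by the captures, so Lemmas 2.1 and 2.2 apply. We write $y_o=f(o|S)$, which never increases.

### A.1 The dense case

For use in Appendix C, we allow a little of the optimum to be missing from the stream.

**Theorem A.1.** *Let $\mathcal O$ be dense and $1\le v<2$. Run Feedback on a set $V'\subseteq V$ with $f(\mathcal O\setminus V')\le10\zeta$. Let the times be independent and uniform, except that one element may be fixed at time $0$. Then $\mathbb Ef(S)\ge1-1/e+\beta^3/400$.*

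*Proof.* Put
$$d=(|S|-kt)^+,\qquad R=\frac{vd^2}{2\zeta^2k^2},\qquad G=f(S)-R+\frac{v|S|}{2\zeta^2k^2}.$$
Between picks, $G$ grows at rate $k\tau$. Picking $e$ raises $d$ by at most $1$, so it raises $G$ by at least $f(e|S)-\tau\ge0$. Thus $G$ is nondecreasing and nonnegative, which gives $R\le1+O(1/k)$ and $d\le1.5\zeta k$.

It follows that $|S|<k$ up to time $1-2\zeta$, and that $k\tau\le3/\zeta$. Moreover, $R=\tau d/2\le\zeta k\tau$ and $\int k\tau\,dt\le G\le2$, so $\int R\,dt\le2\zeta$.

An optimal element with $y_o>3/(\zeta k)$ has been watched since time $0$, so $h_o\ge1+t$. Let $D$ witness density. Then
$$\sum_{o\in D\cap V'}\Bigl(y_o-\frac3{\zeta k}\Bigr)^+\ge\beta-10\zeta-f(S)-\frac{3\delta}\zeta\ge\frac{3\beta}4-f(S).$$
Consequently
$$k\tau+\sum_{o\text{ watched}}h_o(y_o-\tau)\ \ge\ 1-10\zeta-f(S)+t\bigl(3\beta/4-f(S)\bigr)^+ .$$

Let $g(t)=\mathbb EG(t)$. Lemma 2.2, Jensen's inequality and $f(S)\le G+R$ give
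$$dg\ge\bigl[1-g+t(3\beta/4-g)^+-10\zeta-2\,\mathbb ER\bigr]dt .$$
Up to a total error $O(\zeta)$, the function $e^t(1-g(t))$ therefore decreases at rate at least $t(3\beta/4-g)^+$. Its initial value is at most $1$.

If $g(\beta/4)\ge\beta/2$, its value at time $\beta/4$ is at most $e^{-\beta/4}$. Otherwise $g<\beta/2$ on $[0,\beta/4]$, and the rate of decrease integrates to at least $\beta^3/128$ there. In both cases its value at time $1-2\zeta$ is at most $1-\beta^3/128+O(\zeta)$. Since $f(S)\ge G-O(1/k)$ and $128e<400$, the theorem follows for small $\zeta$ and large $k$. ∎

### A.2 General case

**Theorem A.2.** *If $\mathcal O$ is not dense and $e^{3\eta}\le v<e^{4\eta}$, then Descend has $\mathbb Ef(S)\ge g_k-e^{-\Omega(k)}$.*

Call $[0.05,0.1]$ the *fast interval*, and let $T=1-\eta$. On $[\eta,T]$ we have $1/3\le k\tau\le1.2$. We also have
$$k\tau(2\eta)\ge e^\eta,\qquad k\tau(0.1)\ge0.9,\qquad k\tau(T)\le e^{-1-45\eta}\le1/e-16\eta .$$
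Define
$$r=1-f(S),\quad u=\frac r\tau,\quad j=k-|S|,\quad m=|\mathcal O\setminus S|,\quad \mu=\frac{k+m}2,\quad p=1-\frac1\mu .$$
Then $j\le m\le\mu$ and $k/2\le\mu\le k$. Let $\sigma$ be the first time at which $j=J$ or $r\le0.3$, or let $\sigma=T$ if neither happens in step 1. Before $\sigma$ we have $k/4\le u\le3k$.

For a watched element let $x_o=y_o/\tau-1\ge0$, and let $\xi=\sum_{o\text{ watched}}x_o$. By (1), $u\le m+\xi\le\mu+\xi$.

Consider a time $t\in[\eta,\sigma]$ and an uncaptured element $o$. It was watched at every earlier time $s\ge\eta$ at which $\tau(s)$ was at most the present $y_o$. Hence
$$A_o<t-\eta\quad\Longrightarrow\quad y_o\le\tau(t-A_o)\le(1+2A_o)\,\tau(t).\tag{2}$$

Our potential is
$$\Phi=p^{\,j}\max_{0\le z\le\min(\xi,\,j-J)}(r-z\tau)\,e^{z/(\mu-1)}.\tag{3}$$
Roughly, it is the residual left after $z$ picks of value $\tau$ and $j-z$ greedy picks. The maximizer $z$ is the point of the allowed interval closest to $u-\mu+1$. Put $w=u-z$. Since $\min(u,\mu-1)\le w\le u$, we have $k/4\le w\le3k$ and $\tau w\ge1/12$ before $\sigma$. Finally, put
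$$a_o=\frac{x_o}w+b,\qquad b=\begin{cases}1/(10k)&\text{in the fast interval,}\\ (J-1)/(2k^2)&\text{otherwise,}\end{cases}$$
and set $a_o=0$ after $\sigma$.

**Lemma A.3.** *Up to time $\sigma$, no pick increases $\Phi$. Capturing $o$ multiplies $\Phi$ by at most $e^{-a_o}$.*

*Proof.* Let $\Psi(u,Z)=\max_{0\le z\le Z}(u-z)e^{z/(\mu-1)}$, so that $\Phi=\tau p^j\Psi(u,\min(\xi,j-J))$. We claim that for $0\le u\le\mu+\xi$ and $i\ge1$,
$$\Psi(u-1,\min(\xi,i-1))\le p\,\Psi(u,\min(\xi,i)).\tag{4}$$
Take $z$ feasible on the left. We may assume $u-1-z>0$. If $z+1\le\xi$, compare with $z+1$ on the right and use $e^{-1/(\mu-1)}\le p$. Otherwise $\xi$ is feasible on the right. With $d=\xi-z\in[0,1)$ and $U=u-\xi\in(0,\mu]$,
$$u-1-z=U-(1-d)\le U\Bigl(1-\frac{1-d}\mu\Bigr)=pU\Bigl(1+\frac d{\mu-1}\Bigr)\le pUe^{d/(\mu-1)} .$$
This proves (4).

A non-optimal pick lowers $u$ by at least $1$, does not raise $\xi$, and leaves $\mu$ unchanged. By (4) it does not raise $\Phi$.

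Capturing $o$ lowers $u$ by $1+x_o$ and $\xi$ by at least $x_o$. First keep $\mu$ fixed. By (4) applied to $u-x_o$ and $\xi-x_o$, the new potential is at most $\tau p^j\Psi(u-x_o,Z)$, where $Z=\min(\xi,j-J)$. For fixed $Z$ we have $\partial_u\ln\Psi=1/w$, and $w$ is nondecreasing in $u$. So the new potential is at most $\Phi e^{-x_o/w}$.

Now lower $\mu$ by $1/2$. Let $j',u',z'$ be the new values, with $z'$ the new maximizer. For $\nu\in[\mu-\frac12,\mu]$ we have $z'\le j'-J\le\nu-1$, so
$$\frac{d}{d\nu}\Bigl[j'\ln\Bigl(1-\frac1\nu\Bigr)+\frac{z'}{\nu-1}\Bigr]=\frac{j'-z'-z'/(\nu-1)}{\nu(\nu-1)}\ge\frac{j'-z'-1}{k^2}.$$
This gives a further factor $\exp(-(j'-z'-1)/(2k^2))$. Outside the fast interval, $j'-z'\ge J$ completes the proof.

In the fast interval, every pick so far has gained at least $\tau\ge0.9/k$. Hence $u'\le j'+k/9$, and $r>0.3$ before the pick gives $j'\ge2k/9-1$. Since $z'\le(u'-k/2+1)^+$, we get $j'-z'-1\ge k/5$, as required. ∎

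**Lemma A.4.** *Between picks, for almost every $t<\sigma$,*
$$\frac d{dt}\ln\Phi\le\sum_{o\text{ watched}}h_o(1-e^{-a_o}).$$
*Also, $\Phi=(1-1/k)^k$ at the start of step 1.*

*Proof.* For $t\le2\eta$ we have $u\le1/\tau-|S|\le j-k(1-e^{-\eta})\le\mu-1$. So $z=0$ and $\Phi=rp^j$, which proves both statements for these times.

Let $t>2\eta$. Between picks, $z$ is Lipschitz and nondecreasing, and
$$\frac d{dt}\ln\Phi=\frac{Lz}w+\dot z\Bigl(\frac1{\mu-1}-\frac1w\Bigr).$$
Almost everywhere, the last term vanishes unless $z=\xi$ and $\dot z=\dot\xi=L\sum_{o\text{ watched}}(1+x_o)$. In that case $w=u-\xi\le\mu$, so the bracket is at most $5/k^2$.

Fix a watched element, and write $\alpha=x_o/w$ and $A=A_o$. Since $z\le\xi$, its share of the derivative is at most
$$L\bigl(\alpha+5(1+x_o)/k^2\bigr)\le L\alpha+18\alpha/k+6/k^2 .$$
If $A<t-\eta$, then $\alpha\le8A/k$ by (2). Otherwise $A\ge\eta$, and $\alpha\le12y_o\le12\beta$ because $\mathcal O$ is not dense. In both cases $\alpha\le A/2$, so
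$$h_o(1-e^{-\alpha-b})\ge(1+A)(\alpha-\alpha^2/2)+b/2\ge\alpha(1+A/2)+b/2 .$$
It remains to check that
$$\alpha\,(L-1+18/k-A/2)\le b/2-6/k^2 .$$

- Outside the fast interval, the left side is positive only if $A<36/k<t-\eta$. It is then $O(k^{-3})$, while the right side is $1.25/k^2$.
- In the fast interval, the left side is positive only if $A<0.03<t-\eta$. It is then at most $0.02\cdot0.24/k$, while the right side is $0.05/k-6/k^2$. ∎

Together with Lemma 2.2, these two lemmas give
$$\Phi_\sigma\le(1-1/k)^k\,\mathcal E,\qquad\text{where }\ \mathcal E=\exp\bigl(\Lambda(1-e^{-a})-\mathcal C(a)\bigr)\ \text{ and }\ \mathbb E\,\mathcal E=1.\tag{5}$$
The next lemma covers runs that reach $\sigma$ with fewer than $k-J$ elements.

**Lemma A.5.** *Except with probability $e^{-\Omega(k)}$, if $j_\sigma>J$ then $r_\sigma\le1/e-10\eta\le(1-1/k)^k\mathcal E$.*

*Proof.* We begin with the second inequality. Call a capture *large* if $y_o>1/(\delta k)$. There are fewer than $\delta k$ large captures. Their gains sum to at most the value of the set they form, which is below $\beta$. So they contribute at most $12\beta+\delta$ to $\mathcal C(a)$.

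The weights $\bar a_o=a_o\mathbf 1[y_o\le1/(\delta k)]$ are $O(1/k)$, and $\Lambda(1-e^{-a})\ge\Lambda(\bar a)-O(1/k)$. By Lemma 2.2, except with probability $e^{-\Omega(k)}$,
$$\ln\mathcal E\ge-\eta-12\beta-\delta-O(1/k)\ge-2\eta .$$
This suffices for large $k$.

The first inequality is clear if $r_\sigma\le0.3$, so consider the case $\sigma=T$. Order $\mathcal O$ arbitrarily, and let $c_o$ be the marginal gain of $o$ over its predecessors, so that $\sum c_o=1$. Call $o$ *light* if $c_o\le1/(\delta k)$. Fewer than $\delta k$ elements are not light, so their $c_o$ sum to at most $\beta$. By submodularity,
$$r_T\le\beta+\sum_{o\text{ light}}\min(c_o,y_o).$$

Let $Y_o=\mathbf 1[o\notin S]/(1-A_o)$ at time $T$, and let $\theta_o=\tau(T)+2\eta c_o$. We claim that $\min(c_o,y_o)\le\theta_oY_o$. This is immediate if $o\in S$ or $A_o=1-2\eta$. Otherwise it follows from (2) and the inequality $(1-A)\tau(T-A)\le\tau(T)$. For $A\le0.8$ that inequality reads $(1-A)e^A\le1$. For $A>0.8$ it holds because $\tau(T-A)\le3\tau(T)$.

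While $o$ is watched, $1/(1-A_o)$ grows at rate $h_o/(1-A_o)$. Hence $\sum_{o\text{ light}}\theta_o(Y_o-1)=\Lambda(a')-\mathcal C(a')$, where $a'_o=\theta_o/(1-A_o)=O(1/k)$ for light $o$ and $a'_o=0$ otherwise. By Lemma 2.2 this sum is at most $\eta$, except with probability $e^{-\Omega(k)}$. Then $r_T\le\beta+k\tau(T)+3\eta\le1/e-10\eta$. ∎

*Proof of Theorem A.2.* Suppose $j_\sigma=J$, and freeze $\mu$ and $p$ at their values at $\sigma$. Each window of step 2 has length $\omega=\eta/J$. To reveal its winner, take the optimal elements that beat its best non-optimal element, and watch them in decreasing order of gain until one is captured.

By Lemma 2.1, given the earlier windows, each element of $\mathcal O\setminus S$ lies in the current window independently with probability at least $\omega$. Let their gains be $y_1\ge\dots\ge y_m$. If $m=0$ then $r=0$. Otherwise the expected gain of the window is at least
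$$\sum_{i=1}^m\omega(1-\omega)^{i-1}y_i\ \ge\ \frac{1-(1-\omega)^m}m\,r\ \ge\ \frac{1-(1-\omega)^\mu}\mu\,r .$$
Here we used Chebyshev's sum inequality, (1), and $m\le\mu$. The expected final residual is thus at most $r_\sigma p^J+e^{-\Omega(k)}=\Phi_\sigma+e^{-\Omega(k)}$.

If $j_\sigma>J$, the final residual is at most $r_\sigma$. Combining the two cases by (5) and Lemma A.5, the expected final residual is at most $(1-1/k)^k\,\mathbb E\,\mathcal E+e^{-\Omega(k)}$. ∎

### A.3 Small-$k$ case

The following theorem holds for all $k$, although we need it only for bounded $k$.

**Theorem A.6.** *For every $k$ and $\varepsilon>0$ there is an $N$ such that Pool$(N)$ has expected value at least $g_k-\varepsilon$. Its memory and its number of evaluations per element are bounded by a function of $k$ and $\varepsilon$.*

The resource bound holds because each window enlarges $H$ by at most a function of $|H|$, $k$ and $N$. For $k=1$ the best element is stored, so assume $k\ge2$. Let $1/\gamma$ be a large integer, $N=\gamma^{-3}$ and $\omega=1/N$. Constants in this section may depend on $k$.

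Taking $t=0$ shows that $f(\cdot|Q)$ is a score for every $Q\subseteq H$ with $|Q|<k$. For $i=1,\dots,k$, let $a_i$ be the non-optimal element of window $i$ that maximizes $f(\cdot|a_1,\dots,a_{i-1})$, or $\bot$ if there is none. These elements enter $H$. Define
$$W=\{o\in\mathcal O:\ f(o|a_1,\dots,a_{i-1})>f(a_i|a_1,\dots,a_{i-1})\text{ for some }i\}.$$
This set depends only on the times of the non-optimal elements.

**Lemma A.7.** *With probability $1-O(\omega)$, every element of $W$ enters $H$ at the end of its window.*

*Proof.* Reveal each $a_i$ by watching the non-optimal elements in decreasing order of gain. By Lemma 2.1 with $X=V\setminus\mathcal O$, each element not yet chosen lies in window $i$ independently with probability at least $\omega$. So the probability that $N^2$ or more non-optimal elements have a larger gain than $a_i$ is at most $(1-\omega)^{N^2}\le e^{-N}$. The probability that an optimal element lies in the first $k$ windows is at most $k^2\omega$.

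If none of these events occurs, each $o\in W$ is among the top $N^2+k$ elements of its window for the score that puts it in $W$. ∎

Now fix the times of the non-optimal elements. We define a random process on states, used only in the analysis, whose final state will lie in $H$. Put
$$\lambda(t)=\frac k{k-t},\qquad\varphi(t)=\Bigl(\frac{k-1}{k-t}\Bigr)^k,\qquad\kappa(t)=\frac{1-t}{k-1}.$$
Then $\varphi'=\lambda\varphi$ and $(\varphi\kappa)'=-(\lambda-1)\varphi$.

**Coins.** Each $o\in W$ gets an independent coin for each window. If the window starts at $t$, the coin shows heads with probability $\omega\lambda(t)$. Since $\lambda(t)\le1/(1-t)$, the probability of no heads in the first $l$ windows is at least
$$\prod_{i=0}^{l-1}\Bigl(1-\frac\omega{1-i\omega}\Bigr)=1-l\omega .$$
We can therefore couple the coins with $t_o$, separately for each $o$, so that no heads occurs before the window of $o$. The process sees the times of $W$ only through these coins.

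**Moves.** The first $k-m$ entries of the state will be distinct optimal elements, called *committed*. The other entries will be non-optimal or blank. In the window starting at $t$, let $y$ be the score for the current state and $t$. Let $d$ be the non-optimal element of the window with the highest score, or $\bot$ if there is none. There are two moves.

- *Commit $o$:* delete the last entry, put $o$ in front, and decrease $m$ by one.
- *Refresh:* delete the last entry, and insert $d$ so that it occupies a uniformly random one of the last $m$ positions.

**The process.** Start at time $\gamma$ with the sequence $(a_1,\dots,a_k)$ and $m=k$. In each window, each uncommitted $o\in\mathcal O$ may trigger a move. The quantity $\Delta$ is defined below.

1. If $o\in W$, commit it when its coin shows heads. While $m=k$, do this only if $y(o)>\Delta$.
2. If $o\notin W$, $m<k$ and $y(o)>y(d)$, watch $o$ during a part of the window of length $\omega(1-A_o)$, and commit it if it is captured. By Lemma 2.1 with $X=\mathcal O\setminus W$, this has probability exactly $\omega$.
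3. If $o\notin W$, $m<k$ and $y(o)\le y(d)$, refresh with probability $\omega/t$.

Given the past, the triggers are independent. If two occur in one window, the process aborts.

On the event of Lemma A.7, all nonblank entries belong to $H$ after every window. Indeed, by induction the algorithm tracks the score $y$. It therefore keeps $d$ and every optimal element of the window with a higher score. An element of $W$ is committed no earlier than its own window.

**The potential.** Let $B$ be the set of the first $k-m+\mathrm{Bin}(m,t)$ entries. With expectations over the binomial variable only, define
$$\rho=1-\mathbb Ef(B),\qquad P=1-\mathbb Ef(B\cup W),\qquad \Phi=\varphi(t)\bigl(\rho+\mathbf 1[m<k]\,\kappa(t)P\bigr).\tag{6}$$
Note that $|P|\le1$.

For $m\ge1$, let $Q$ be the random prefix in the definition of the score, and let $Q^+$ be the prefix with one more entry. Put
$$\Delta=\mathbb E[f(Q^+)-f(Q)],\qquad\Delta_W=\mathbb E[f(Q^+\cup W)-f(Q\cup W)] .$$
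Submodularity gives $0\le\Delta_W\le\Delta$. The set $B$ is distributed as $Q^+$ with probability $t$ and as $Q$ otherwise. Hence
$$1-\mathbb Ef(Q)=\rho+t\Delta,\qquad1-\mathbb Ef(Q\cup W)=P+t\Delta_W .$$
For a fixed state, differentiating the binomial weights gives $\partial_t\rho=-m\Delta$ and $\partial_tP=-m\Delta_W$. Committed elements have score zero. By (1) and submodularity,
$$\sum_{o\in\mathcal O}y(o)\ge\rho+t\Delta,\qquad\sum_{o\in W}y(o)\ge\mathbb Ef(W|Q)\ge\rho-P.\tag{7}$$

After committing $o$, the new $B$ is distributed as $Q\cup\{o\}$. After a refresh, it is distributed as $Q$ with $d$ added independently with probability $t$. To see the latter, give the last $m$ entries sorted uniform labels and keep those with labels below $t$. Inserting $d$ at a uniform position amounts to giving it an independent label.

The *rate* of a trigger is its probability divided by $\omega$. The *drift* of a state is $\partial_t\Phi$ plus the sum, over triggers, of the rate times the expected change in $\Phi$.

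**Lemma A.8.** *The drift is never positive.*

*Proof.* If $m=0$, then $B=\mathcal O$ and $\Phi\equiv0$.

*Case $m=k$.* The sequence is still $(a_1,\dots,a_k)$, so $y(o)\le\Delta$ for all $o\in\mathcal O\setminus W$. Suppose some $o\in W$ is committed. The new $\rho$ is $\rho+t\Delta-y(o)$, and the new $P$ is
$$1-\mathbb Ef(Q\cup W)\le\sum_{o'\in\mathcal O\setminus W}y(o')\le(k-1)\Delta .$$
Since $(k-1)\kappa=1-t$, the potential changes by at most $\varphi\cdot(\Delta-y(o))$. By (7), the drift divided by $\varphi$ is at most
$$\lambda\rho-k\Delta-\lambda\sum_{o\in\mathcal O}(y(o)-\Delta)^+\le\lambda\rho-k\Delta-\lambda\bigl(\rho-(k-t)\Delta\bigr)=0 .$$

*Case $1\le m<k$.* Let $\bar\Delta=\Delta+\kappa\Delta_W$, so that $\bar\Delta\le\frac{k-t}{k-1}\Delta$. We have
$$\partial_t\Phi/\varphi=\lambda\rho-(\lambda-1)P-m\bar\Delta .$$
Committing $o$ changes $\Phi/\varphi$ by at most $t\bar\Delta-y(o)$. A refresh changes it by at most $t(\bar\Delta-y(d))$ in expectation.

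Assign one term $-\bar\Delta$ to each of the $m$ uncommitted elements, and add the effect of that element's trigger. An element $o\notin W$ then contributes at most $-y(o)$, under either rule 2 or rule 3. An element $o\in W$ contributes at most $-\lambda y(o)+(\lambda t-1)\bar\Delta$. There are at most $k-1$ of the latter, and
$$(k-1)(\lambda t-1)^+\bar\Delta\le(kt-k+t)^+\Delta\le t\Delta .$$
So the drift divided by $\varphi$ is at most
$$\lambda\rho-(\lambda-1)P+t\Delta-\sum_{o\in\mathcal O}y(o)-(\lambda-1)\sum_{o\in W}y(o).$$
By (7), this is at most $0$. ∎

*Proof of Theorem A.6.* Set $\Phi=1$ after an abort. For each state, $\Phi$ and its first two derivatives in $t$ are $O(1)$. Each trigger has probability $O(\omega/\gamma)$, so two occur together with probability $O(\omega^2/\gamma^2)$. The expected change of $\Phi$ in one window is therefore $\omega$ times the drift, plus $O(\omega^2/\gamma^2)$. By Lemma A.8,
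$$\mathbb E\Phi(1)\le\varphi(\gamma)+O(\omega/\gamma^2)=(1-1/k)^k+O(\gamma).$$

At $t=1$ we have $\varphi=1$ and $\kappa=0$, and $B$ consists of all $k$ entries. Unless the process aborted, $\Phi(1)=1-f(B)$. Thus, on the event of Lemma A.7, the output has value at least $1-\Phi(1)$. Its expected value is at least $g_k-O(\gamma)$, and we choose $\gamma$ small enough. ∎

### A.4 Proof of the main theorem

For large $k$, run the copies of Feedback and Descend described in Appendix C, and return the best set. Only $O(1)$ copies exist at any time. Each stores $O(k)$ elements and makes $O(1)$ evaluations per element, all on feasible sets.

If $\mathcal O$ is dense, Theorem A.1 gives expected value at least $1-1/e+\beta^3/400$, which exceeds $g_k$ for large $k$. Otherwise Theorem A.2 and Appendix C give at least $g_k-e^{-\Omega(k)}$. So there are absolute constants $k_1$ and $c>0$ such that the expected value is at least $g_k-e^{-2ck}$ for all $k\ge k_1$.

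Let $k_0=\max\{k_1,\ c^{-1}\ln(1/\varepsilon)\}$. For $k\ge k_0$ the error is at most $\varepsilon e^{-ck}$. For $k<k_0$, apply Theorem A.6 with error $\varepsilon e^{-ck}$. Its memory and its number of evaluations are then bounded by a function of $\varepsilon$ alone. ∎

## B. Impossibility Result for Random-Order Streams

We prove Proposition 1.1 by the argument of Liu et al. (2021), which builds on McGregor and Vu (2019). Choose a uniformly random $k$-set $\mathcal O$ and let
$$f(S)=1-\bigl(1-|S\cap\mathcal O|/k\bigr)(1-1/k)^{|S\setminus\mathcal O|}.$$
This is a coverage function on a probability space. The optimal elements partition the space into $k$ equal parts, and every other element covers an independent event of probability $1/k$. We have $\mathrm{OPT}=1$. Whenever $|S\cap\mathcal O|\le1$, the function $f$ agrees with $f_0(S)=1-(1-1/k)^{|S|}$.

Run the algorithm on $f_0$. This run is independent of $\mathcal O$, and at most $ns$ pairs of elements are ever available together. The probability that one of these pairs lies in $\mathcal O$ is at most $sk^2/n$. Otherwise the run on $f$ is identical, and its output has value at most $g_k$. Hence some fixed $\mathcal O$ gives expected value at most $g_k+sk^2/n$. ∎

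## C. Removing the Assumption that OPT Is Known

Maintain a set $A$ and a number $M$, initially $\emptyset$ and $0$. When $e$ arrives with $f(e|A)\ge2M/k$, add it to $A$ and set $M:=\max(M,f(A))$. Whenever $|A|$ reaches $k$, empty $A$.

**Lemma C.1.** *At all times, the best value of a feasible set of arrived elements lies in $[M,5M]$.*

*Proof.* The number $M$ is the value of a feasible set. Each completed set $A$ is worth at least twice the previous one, so the completed sets have total value at most $2M$. With the current set, the union of all accepted elements is worth at most $3M$. Every rejected element has gain below $2M/k$ over this union, so $k$ such elements add at most $2M$. ∎

**Feedback.** For each $v=2^i$ with $i\in\mathbb Z$, start a copy at the arrival that first makes $M\ge\zeta v$, provided $M\le v$. The copy receives this element at time $0$, followed by the rest of the stream with times rescaled to $[0,1]$. Discard it when $M>v$. All existing copies have $M\le v\le M/\zeta$, so there are $O(1)$ of them.

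The copy with $1\le v<2$ is started, because eventually $M\ge1/5$. It is never discarded, because $M\le1$. By Lemma C.1, the optimal elements it misses have value at most $5\zeta v\le10\zeta$. Given the stream up to its start, the remaining rescaled times are independent and uniform. So Theorem A.1 applies to this copy.

**Descend.** At time $\eta$, start a copy for every $v=e^{i\eta}\in[M,20M/\eta]$ with $i\in\mathbb Z$. There are $O(1)$ of them. The value of $v$ required by Theorem A.2 is included whenever $M\ge\eta/10$.

Suppose $\mathcal O$ is not dense, and take $c_o$ as in the proof of Lemma A.5. The optimal elements that arrive before time $\eta$ have value at least $\sum_{o\text{ light}}c_o\mathbf 1[t_o<\eta]$. This sum has mean at least $(1-\beta)\eta$, and it has at most $k$ independent terms, each at most $1/(\delta k)$. By Hoeffding's inequality it is at least $\eta/2$, and hence $M\ge\eta/10$, except with probability $e^{-\Omega(k)}$.

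The run of Descend$(v)$ for a fixed $v$ does not use $M$. Failing to start the required copy therefore costs only $e^{-\Omega(k)}$ in expectation.
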